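# THE PRIMAL-DUAL INTERIOR POINT ALGORITHM FOR LINEAR PROGRAMMING WITH UNBIASED NOISE IN THE NEWTON DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much random error the Newton direction of an interior point method can carry when the error is measured in the natural norm. Suppose that the error has mean zero, is spread over the $n$ coordinates, leaves the linearized complementarity equation intact, and has squared norm up to $\omega$ times that of the direction. Suppose also that the length of the direction is known within a factor of two. We show that, from a standard starting point, $O((\sqrt n+\omega)L)$ solves suffice in expectation, where $L$ measures the digits required. The noise may thus be $n^{1/4}$ times longer than the direction without changing the order of the bound. A second method uses $O(nL\log L)$ Newton systems for a fixed failure probability, and needs only one bit, or one quantum measurement, from each. For methods that see the data only through the solver, we prove that the term $\omega L$ and order $nL$ bits are necessary when $\omega\le n/\log n$ and $\log n\lesssim L\lesssim n$.

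## 1. Introduction.

Most of the work in an interior point method goes into its Newton systems, so one would like to solve them as crudely as possible. Rees [15] begins his study of this issue with an experiment. He adds `1e-12 * randn` to each computed direction for the Netlib problem `adlittle`, and the method fails. He goes on to argue that errors should be measured in the *natural norm*, defined by $H=X^{-1}S$, and kept proportional to $\mu^{1/2}$ in that norm.

The experiment and the theory concern different kinds of error. The perturbation is random and white in the Euclidean norm. Its root mean square natural norm is $10^{-12}(\sum_i s_i/x_i)^{1/2}$, which is unbounded once some $x_i/s_i$ tends to zero. The theory uses the natural norm but treats the error as a worst case. This leaves a question: *if the perturbation has mean zero and is white in the natural norm, how large may it be?*

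Let $\omega$ be the ratio of the squared norm of the noise to that of the direction. When $\omega>1$, the obvious remedy is to average about $\omega$ solves at each iteration. For a short-step method this means order $\sqrt n\,\omega L$ solves. We show that the two costs can be made to add instead.

Our contributions are as follows.

- Section 2 gives an infeasible interior point method and three assumptions on the solver. Theorem 2.5 shows that, under these assumptions and from a standard starting point, $O((\sqrt n+\omega)L)$ solves give accurate values of $x$ and $s$. None of the solves has to be accurate.
- Section 3 treats particular solvers, including white Gaussian noise. Theorem 3.3 shows that $O(nL\log L)$ Newton systems suffice even if each reveals only the sign of one random inner product. The same holds with one measurement of a quantum state encoding the direction, given a controlled circuit that prepares it. Tomography at every step of a short-step method takes about $n^{3/2}L$ preparations.
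- Section 4 proves lower bounds for methods that see the data only through the solver. In the range stated there, the dependence on $\omega$ is optimal, and the number of bits is optimal up to the factor $\log L$.

The results are theoretical. They concern two algorithms designed for noise, not the long-step algorithm of [15], and the constants have not been tuned. Section 5 discusses earlier work.

## 2. Noise in the interior point algorithm.

### 2.1. Background.

Consider the pair of linear programs

$$\min f^Tx \ \text{ s.t. } Bx=g,\ x\ge0, \qquad\qquad \max g^Ty\ \text{ s.t. } B^Ty+s=f,\ s\ge0,$$

where $B\in\mathbb R^{m\times n}$ has full rank and $1\le m<n$. We write $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and $H=X^{-1}S$. The vector of ones is $e$, the componentwise product is $\circ$, and $\|\cdot\|$ is the Euclidean norm. The residuals are $\xi=Bx-g$ and $\zeta=s+B^Ty-f$.

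Our target is a point of the central path: a strictly feasible $(\hat x,\hat y,\hat s)$ with $\hat x\circ\hat s=\hat\mu e$ for a prescribed $\hat\mu>0$. We assume throughout that the starting point satisfies

$$x_0,s_0>0,\qquad x_0\circ s_0=\mu_0e,\qquad \mu_0\ge\hat\mu,\qquad \hat s^Tx_0+\hat x^Ts_0\le 2n\mu_0. \tag{2.1}$$

For a tolerance $\varepsilon\in(0,1]$, put

$$\operatorname{dist}(x,s)^2=\sum_{i=1}^n\Big(\log^2\frac{x_i}{\hat x_i}+\log^2\frac{s_i}{\hat s_i}\Big),\qquad L=\log\frac{4n\mu_0}{\varepsilon\hat\mu}.$$

Thus $\operatorname{dist}\le\varepsilon$ means that every component has relative error at most $2\varepsilon$.

Condition (2.1) holds at any central point with $\mu_0\ge\hat\mu$, since then $\hat s^Tx_0+\hat x^Ts_0=n\mu_0+n\hat\mu$. It also covers the usual infeasible start for any solvable problem, by a standard argument (compare [19, Chapter 6]).

**LEMMA 2.1.** *Let $(x^\circ,y^\circ,s^\circ)$ be optimal. Let $x_0=s_0=Re$ with $R>0$ and $R\ge\|x^\circ+s^\circ\|_\infty$, let $y_0=0$, and let $\nu\in(0,1]$. Then the problem with data $g+\nu\xi_0$ and $f+\nu\zeta_0$ has a central point with $\hat\mu=\nu R^2$, and (2.1) holds for it.*

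*Proof.* The point $(\bar x,\bar y,\bar s)=\nu(x_0,y_0,s_0)+(1-\nu)(x^\circ,y^\circ,s^\circ)$ is strictly feasible for the perturbed problem, so its central path exists. We have $\bar x^T\bar s\le\nu nR^2$ and $(\hat x-\bar x)^T(\hat s-\bar s)=0$. Hence

$$\nu(\hat s^Tx_0+\hat x^Ts_0)\le \hat s^T\bar x+\hat x^T\bar s=n\hat\mu+\bar x^T\bar s\le2\nu nR^2.\qquad\square$$

At this target, the residuals and the duality measure of the original problem are $\nu$ times their initial values.

Given $x,s>0$ and parameters $\mu,\theta,\sigma>0$, the Newton system is

$$\begin{bmatrix}0&B^T&I\\ B&0&0\\ S&0&X\end{bmatrix}\begin{bmatrix}\Delta x^*\\ \Delta y^*\\ \Delta s^*\end{bmatrix}=\begin{bmatrix}-\theta\zeta\\ -\theta\xi\\ \sigma\mu e-XSe\end{bmatrix}. \tag{2.2}$$

For $\theta=1$ this is the system in [15]. Damping the residuals by $\theta$ follows Roos [16].

A change in $y$ affects only $\Delta y^*$. We therefore keep $y=0$ and compute only $x$ and $s$. If $y$ is wanted, a final least squares fit of $B^Ty$ to $f-s$ leaves a residual of norm at most $\|s-\hat s\|$.

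We work with the scaled quantities

$$p=\mu^{-1/2}H^{1/2}\Delta x^*,\qquad q=\mu^{-1/2}H^{-1/2}\Delta s^*,\qquad w=\frac{x\circ s}{\mu},\qquad D^2=\|p\|^2+\|q\|^2.$$

Here $\mu^{1/2}D$ is the natural norm of the exact direction. The third row of (2.2) reads

$$p_i+q_i=(\sigma-w_i)/\sqrt{w_i}. \tag{2.3}$$

### 2.2. A noisy infeasible interior point algorithm.

The solver returns an approximation $(\Delta x,\Delta s)$. Our first assumption is taken from [15]. It holds whenever $\Delta s$ is recovered from $\Delta x$ by substitution.

**ASSUMPTION 1:** *The computed direction satisfies the third row of (2.2) exactly.*

The scaled computed direction is then $(p+\eta,\ q-\eta)$, where $\eta=\mu^{-1/2}H^{1/2}(\Delta x-\Delta x^*)$.

**ASSUMPTION 2:** *Before the direction is computed, a number $\hat D$ with $D\le\hat D\le2D$ is available.*

**ASSUMPTION 3:** *Conditional on the past, including $\hat D$, the error $\eta$ has mean zero. For a known $\omega\ge0$, it always satisfies*

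$$\Big(\frac1n\sum_i\eta_i^4\Big)^{1/2}\le\frac{\omega D^2}{n}.$$

The last inequality holds, for example, if $\eta_i^2\le\omega D^2/n$ for all $i$. The coordinates need not be independent. With $\chi=\omega^{1/2}n^{-1/4}$, the inequality gives

$$\|\eta\|_4\le\chi D,\qquad \|\eta\|^2\le\omega D^2. \tag{2.4}$$

Nothing further is assumed about the residuals in the first two rows of (2.2).

> **Algorithm 1** Noisy infeasible interior point method
>
> Set $\rho=1/(5(1+\chi)^2)$, $\ \theta=\rho/(10\sqrt n)$, $\ N=\lceil 2L/\theta\rceil$ and $(x,s,\mu)=(x_0,s_0,\mu_0)$.
>
> Repeat until $N$ steps with $\alpha=1$ have been taken:
>
> 1. Set $\sigma=\max(1-\theta,\ \hat\mu/\mu)$.
> 2. Obtain $\hat D$ for (2.2), and set $\alpha=\rho/\max(\rho,\hat D,\hat D^2)$.
> 3. Obtain $(\Delta x,\Delta s)$ from the solver.
> 4. Set $x\leftarrow x+\alpha\Delta x$, $\ s\leftarrow s+\alpha\Delta s$ and $\mu\leftarrow\kappa\mu$, where $\kappa=1-\alpha+\alpha\sigma$.

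We call a step *full* if $\alpha=1$ and *damped* otherwise.

### 2.3. The proof of convergence.

Assumptions 1–3 are in force in this subsection. A superscript $+$ denotes the next iterate, and expectations in the lemmas are conditional as in Assumption 3. Since $\theta\le0.02$, we always have $0.98\le\sigma\le\kappa\le1$ and $\mu\ge\hat\mu$.

We first show that the complementarity products stay close to $\mu$.

**LEMMA 2.2.** *Every iterate has $x,s>0$ and $\|w-e\|\le1/4$. Moreover,*

$$\|w^+-e\|^2\le(1-0.98\alpha)\|w-e\|^2+0.042\,\alpha D^2.$$

*Proof.* We use induction, starting from $w_0=e$. The step rule gives $\alpha D\le\rho$ and $\alpha D^2\le\rho$.

We have $x_i^+/x_i=1+\alpha(p_i+\eta_i)/\sqrt{w_i}$, and $\alpha|p_i+\eta_i|\le\alpha(1+\chi)D\le1/5$. So $x^+>0$, and likewise $s^+>0$.

By Assumption 1,

$$\kappa(w^+-e)=(1-\alpha)(w-e)+\alpha^2(p+\eta)\circ(q-\eta).$$

By (2.4),

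$$\alpha\|(p+\eta)\circ(q-\eta)\|\le\alpha\|p+\eta\|_4\|q-\eta\|_4\le\alpha(1+\chi)^2D^2\le\tfrac15\min(D,1).$$

Therefore

$$\|w^+-e\|\le\frac{1-\alpha}{\kappa}\,\|w-e\|+\frac{\alpha\sigma}{\kappa}\cdot\frac{\min(D,1)}{5\sigma}.$$

The right side is a convex combination of two numbers that are at most $1/4$. Squaring and using convexity proves the last claim, because $\sigma/\kappa\ge0.98$ and $1/(25\kappa\sigma)\le0.042$. $\square$

Progress towards feasibility will be measured by

$$G=-\frac{(x-\hat x)^T(s-\hat s)}{\mu}=-u^Tv,$$

where $u=\mu^{-1/2}H^{1/2}(x-\hat x)$ and $v=\mu^{-1/2}H^{-1/2}(s-\hat s)$. Put $a_i=\hat s_ix_i/\mu$, $\ b_i=\hat x_is_i/\mu$ and $t=\hat\mu/\mu\le1$. Then $G=\sum_i(a_i+b_i-w_i-t)$ and $a_ib_i=tw_i$, so

$$G=h-\sum_i(\sqrt{w_i}-\sqrt t)^2,\qquad\text{where}\quad h=\sum_i(\sqrt{a_i}-\sqrt{b_i})^2. \tag{2.5}$$

The next lemma extends an identity of Permenter [13, Lemma 3.6], which is the case $w=e$ and $\theta=\sigma=t=1$.

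**LEMMA 2.3.** *The solution of any system (2.2) satisfies*

$$u^Tq+v^Tp=\theta G-p^Tq/\theta. \tag{2.6}$$

*Consequently, in Algorithm 1,*

$$\kappa\,\mathbb E\,G^+=(1-\alpha\theta)\Big(G+\frac\alpha\theta\,p^Tq\Big)+\alpha^2\,\mathbb E\|\eta\|^2. \tag{2.7}$$

*Proof.* By the first two rows of (2.2), $\theta(x-\hat x)+\Delta x^*$ lies in the null space of $B$, and $\theta(s-\hat s)+\Delta s^*$ lies in the range of $B^T$. Hence $(\theta u+p)^T(\theta v+q)=0$, which is (2.6).

Next, $\kappa G^+=-(u+\alpha p+\alpha\eta)^T(v+\alpha q-\alpha\eta)$. The step $\alpha$ is fixed before $\eta$ is drawn, so the terms linear in $\eta$ have mean zero. Expanding the rest and using (2.6) gives (2.7). $\square$

We combine the two lemmas through the potential

$$V=\theta G+2\|w-e\|^2.$$

**LEMMA 2.4.** *At every iteration, $V\ge-\frac54\theta n$ and*

$$\mathbb E\,V^+\le V-\tfrac13\alpha D^2+0.03\rho^2. \tag{2.8}$$

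*If $\mu=\hat\mu$, then also*

$$\theta\operatorname{dist}(x,s)^2\le3V,\qquad \mathbb E\,V^+\le(1-\alpha\theta)V. \tag{2.9}$$

*Proof.* We have $(\sqrt{w_i}-\sqrt t)^2\le\max(w_i,t)\le5/4$. So (2.5) gives $G\ge-\frac54n$, and the first claim follows.

By (2.3) and $w_i\ge3/4$,

$$p^Tq=\tfrac12\big(\|p+q\|^2-D^2\big)\le\tfrac43\|w-e\|^2+\tfrac43(1-\sigma)^2n-\tfrac12D^2.$$

Let $\lambda=(1-\alpha\theta)/\kappa$, so that $0.98\le1-\alpha\theta\le\lambda\le1$. Since $\theta\omega=\rho\chi^2/10\le0.02$, equations (2.4) and (2.7) give

$$\theta\,\mathbb E\,G^+\le\lambda\theta G+\tfrac43\alpha\|w-e\|^2+\tfrac43(1-\sigma)^2n-0.49\alpha D^2+0.021\alpha D^2.$$

Adding twice the inequality of Lemma 2.2, we obtain

$$\mathbb E\,V^+\le\lambda\theta G+2(1-0.3\alpha)\|w-e\|^2+\tfrac43(1-\sigma)^2n-\tfrac13\alpha D^2. \tag{2.10}$$

Now $\lambda\theta G\le\theta G+\frac54\theta^2n$, $\ 1-\sigma\le\theta$ and $\theta^2n=\rho^2/100$. This proves (2.8).

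Suppose that $\mu=\hat\mu$. Then $\sigma=\kappa=1$ and $\lambda=1-\alpha\theta$, so (2.10) gives the second part of (2.9).

For the first part, note that now $a_i=x_i/\hat x_i$, $\ b_i=s_i/\hat s_i$ and $a_ib_i=w_i$. By (2.5), $V\ge\theta(h+\|w-e\|^2)$. We also have $|\log w_i|\le\frac43|w_i-1|$ and

$$(\sqrt{a_i}-\sqrt{b_i})^2=4\sqrt{w_i}\,\sinh^2\!\big(\tfrac14\log(a_i/b_i)\big)\ge\tfrac14\sqrt{w_i}\,\log^2(a_i/b_i).$$

Since $\log^2a_i+\log^2b_i=\frac12\log^2(a_i/b_i)+\frac12\log^2w_i$, it follows that $\operatorname{dist}^2\le3(h+\|w-e\|^2)$. $\square$

We can now prove the main result.

**THEOREM 2.5.** *Suppose that (2.1) and Assumptions 1–3 hold. Then the expected number of iterations of Algorithm 1 is at most*

$$2N\le400(\sqrt n+\omega)L+2,$$

*and its output satisfies $\mathbb E\operatorname{dist}(x,s)^2\le\varepsilon^2$.*

*Proof.* At a damped step $\hat D>\rho$, and so

$$\alpha D^2\ge\tfrac14\alpha\hat D^2=\tfrac14\rho\min(\hat D,1)\ge\tfrac14\rho^2.$$

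Let $F_k$ and $E_k$ be the numbers of full and damped steps among the first $k$, with all processes frozen at termination. By (2.8),

$$V_k+0.05\rho^2E_k-0.03\rho^2F_k \tag{2.11}$$

is a supermartingale. It is bounded for each $k$, because a step changes every component by a bounded factor.

Condition (2.1) gives $V_0\le\theta n$. Using $V_k\ge-\frac54\theta n$ and $\rho^2=100\theta^2n$, we find

$$\mathbb E\,E_k\le\frac{0.45}{\theta}+0.6N\le N.$$

Letting $k\to\infty$ shows that the algorithm stops almost surely, after at most $2N$ iterations in expectation. The stated bound follows from $1/\theta=50(n^{1/4}+\omega^{1/2})^2$.

It remains to bound the error. Let $\Lambda=\log(\mu_0/\hat\mu)$ and $N_1=\lceil\Lambda/\theta\rceil\le N$. A full step replaces $\mu$ by $\max((1-\theta)\mu,\hat\mu)$. Hence $\mu=\hat\mu$ from the first time $k_1$ at which $F_{k_1}=N_1$. Optional stopping and Fatou's lemma, applied to (2.11), give

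$$\mathbb E\,V_{k_1}\le\theta n(1+3\theta N_1)\le3\theta n\exp(\Lambda).$$

For $k\ge k_1$, (2.9) shows that $(1-\theta)^{N_1-F_k}V_k$ is a nonnegative supermartingale. At termination we therefore have

$$\mathbb E\operatorname{dist}^2\le9n\exp\big(\Lambda-\theta(N-N_1)\big)\le9n\exp(2\Lambda+\theta-2L)\le\varepsilon^2.\qquad\square$$

### 2.4. Why the 4-norm?

The noise has no first-order effect on the expected potential. In the products $x_is_i$, the first-order term cancels by Assumption 1. In $G$ it has mean zero, because the step is linear.

Two second-order terms remain. One is $\|\eta\|^2$, which enters $V$ multiplied by the small number $\theta$. The other is $\|\eta\circ\eta\|=\|\eta\|_4^2$. For evenly spread noise this is smaller than $\|\eta\|^2$ by a factor $\sqrt n$, which is why $\omega\approx\sqrt n$ comes at no cost.

The zero mean is essential. For $\omega=\sqrt n$, the size bound alone would allow $\eta=(q-p)/2$. By (2.3), the computed direction would then not depend on $B$, $f$ or $g$ at all.

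## 3. The noisy solution of the linear system.

### 3.1. White noise.

The analogue of Rees's experiment in the natural norm is

$$\eta=(\omega_0/n)^{1/2}D\,\psi,\qquad\psi\sim N(0,I), \tag{3.1}$$

with a fresh $\psi$ at each solve. Here $\mathbb E\|\eta\|^2=\omega_0D^2$. For this noise, Assumption 2 costs one extra solve.

**COROLLARY 3.1.** *Suppose that (2.1), Assumption 1 and (3.1) hold, with $\omega_0$ known. Then Algorithm 1 with $\omega=9\omega_0$ can be run using two solves per iteration. The run agrees with one covered by Theorem 2.5, except with probability at most $2N\big(\exp(-\sqrt n)+4\exp(-n/128)\big)$.*

*Proof.* We use the Gaussian and $\chi^2$ tail bounds in [18, Chapter 2]. From the first solve, form

$$\tilde D^2=\|p+\eta\|^2+\|q-\eta\|^2=D^2+2\eta^T(p-q)+2\|\eta\|^2.$$

Except with probability $4\exp(-n/128)$, we have both $|\psi^T(p-q)|\le\frac14\sqrt n\,\|p-q\|$ and $\big|\|\psi\|^2/n-1\big|\le\frac14$. Since $\|p-q\|\le\sqrt2D$, the number $\tilde D^2$ then lies between $\frac12$ and $\frac32$ times $(1+2\omega_0)D^2$. So $\hat D=\tilde D\sqrt{2/(1+2\omega_0)}$ satisfies Assumption 2.

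The second solve supplies the direction. It meets the size bound of Assumption 3 if $\|\psi\|_4\le3n^{1/4}$. The function $\|\psi\|_4$ is 1-Lipschitz with mean at most $(3n)^{1/4}$, so

$$\Pr\big(\|\psi\|_4>3n^{1/4}\big)\le\exp(-\sqrt n). \tag{3.2}$$

Now consider a solver that returns $\hat D=D$ on the first exceptional event and $\eta=0$ on the second. The second event is symmetric in $\psi$, so this solver satisfies Assumptions 1–3. Its run has at most $2N$ iterations in expectation, and a union bound finishes the proof. $\square$

### 3.2. Solvers that return only a direction.

We next consider noise with $\omega\approx n$, and dispense with the length estimate.

We keep $x\circ s=\mu e$ exactly and use (2.2) with $\theta=\sigma=1$. Then $p=-q=d$, where $d=X^{-1}\Delta x^*$. Also $u=e-b$ and $v=e-a$, so (2.5) and (2.6) become

$$G=h-n(1-\sqrt t)^2,\qquad (a-b)^Td=-(G+\|d\|^2). \tag{3.3}$$

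The following condition replaces Assumptions 1–3.

**ASSUMPTION 4:** *The solver returns a random vector $z$. Conditional on the past, $\mathbb E\exp(z_i^2/4)\le2$ for each $i$, and $\mathbb Ez=\gamma\,d/\|d\|$ for some $\gamma\in[\frac12,1]$. If $d=0$, the mean may be any vector of norm at most one.*

> **Algorithm 2** Direction-only interior point method
>
> Given an integer $T$, set $\bar h=4n$ and $(x,s,\mu)=(x_0,s_0,\mu_0)$.
>
> While $\mu>\hat\mu$ or $\bar h>\varepsilon^2/2$:
>
> 1. If $\mu>\hat\mu$, set $\beta=\max(\frac12,\sqrt{\hat\mu/\mu})$ and $(x,s,\mu)\leftarrow(\beta x,\beta s,\beta^2\mu)$. Otherwise halve $\bar h$.
> 2. Set $\tau=4\bar h^{1/2}/T$ and do the following $T$ times. Obtain $z$ at the current point. For every $i$, multiply $x_i$ and divide $s_i$ by $\tau z_i+\sqrt{1+\tau^2z_i^2}$.

**LEMMA 3.2.** *There is an absolute constant $c>0$ with the following property. Suppose that Assumption 4 holds, that $T\ge4480n$, and that $h\le2\bar h$ when Step 2 begins. Then $h\le\bar h$ when it ends, except with probability at most $3\exp(-cT/n)$.*

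*Proof.* The reciprocal of the multiplier is $-\tau z_i+\sqrt{1+\tau^2z_i^2}$, and the products $a_ib_i$ do not change. Hence the $k$th update satisfies $h_{k+1}-h_k\le A_k+Y_k+W_k$, where

$$A_k=\tau(a-b)^T\mathbb Ez,\qquad Y_k=\tau(a-b)^T(z-\mathbb Ez),\qquad W_k=\frac{\tau^2}{2}\sum_i(a_i+b_i)z_i^2.$$

Stop the process if $h$ exceeds $3\bar h$, and set all later terms to zero. Before that time, $\sum_i(a_i+b_i)\le h+2n\le14n$. The Cauchy–Schwarz inequality then gives

$$\tau\|a-b\|_1\le\tau\sqrt{28nh}\le40\bar h\sqrt n/T. \tag{3.4}$$

*The terms $A_k$.* By (3.4), we always have $A_k\le\bar h/10$. During Step 2, either $\bar h=4n$ or $t=1$. So if $h_k>\bar h/2$, then (3.3) gives $G\ge\bar h/4$ and $d\ne0$, and

$$A_k=-\tau\gamma\,\frac{G+\|d\|^2}{\|d\|}\le-\tau\sqrt G\le-\frac{2\bar h}{T}.$$

*The terms $Y_k$.* Assumption 4 implies $\mathbb E\exp(r(z_i-\mathbb Ez_i))\le\exp(Cr^2)$ for all real $r$, with an absolute constant $C$ [17, Proposition 2.5.2 and Lemma 2.6.8]. Jensen's inequality with weights $|a_i-b_i|/\|a-b\|_1$, together with (3.4), gives

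$$\mathbb E\exp(rY_k)\le\exp(1600\,Cr^2n\bar h^2/T^2).$$

By the maximal form of Azuma's inequality, all partial sums of the $Y_k$ lie in $[-\bar h/10,\bar h/10]$, except with probability $2\exp(-cT/n)$.

*The terms $W_k$.* Jensen's inequality with weights $(a_i+b_i)/(14n)$, whose sum is at most one, gives $\mathbb E\exp(W_k/(28n\tau^2))\le2$. Hence, except with probability $2^T\exp(-T)$,

$$\sum_kW_k\le28n\tau^2T=448n\bar h/T\le\bar h/10.$$

Suppose that neither exceptional event occurs. For $j<k$, up to and including the stopping time,

$$h_k\le h_j+A_j+\dots+A_{k-1}+0.3\bar h.$$

If some $j<k$ has $h_j\le\bar h/2$, taking the last such $j$ gives $h_k\le0.9\bar h$. Otherwise, taking $j=0$ gives $h_k\le(2.3-2k/T)\bar h$. So the process is never stopped, and $h_T\le\bar h$. $\square$

**THEOREM 3.3.** *Suppose that (2.1) and Assumption 4 hold, and let $0<\delta\le\frac12$. Take $T=\lceil C_0n\log(L/\delta)\rceil$ for a sufficiently large absolute constant $C_0$. Then Algorithm 2 calls the solver $O(nL\log(L/\delta))$ times, and its output has $\operatorname{dist}(x,s)\le\varepsilon$ with probability at least $1-\delta$.*

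*Proof.* The loop runs at most $\lceil\log_4(\mu_0/\hat\mu)\rceil+\lceil\log_2(8n/\varepsilon^2)\rceil\le3L$ times.

Initially $h\le2n\le\bar h$, by (2.1). Step 1 either divides $h$ by $\beta\ge\frac12$ or halves $\bar h$, so it at most doubles $h/\bar h$. By Lemma 3.2, the inequality $h\le\bar h$ is restored in every pass, except with total probability $9L\exp(-cT/n)\le\delta$.

At the end $b_i=1/a_i$, and so $h=\sum_i4\sinh^2(\frac12\log a_i)\ge\frac12\operatorname{dist}^2$. $\square$

### 3.3. One bit, or one measurement.

We give two solvers that satisfy Assumption 4.

*One bit.* The algorithm draws $\psi\sim N(0,I)$, and the solver reports only the sign of $\psi^Td$. Put $z=\operatorname{sign}(\psi^Td)\,\psi$. By rotational invariance, $\mathbb Ez=\sqrt{2/\pi}\,d/\|d\|$. Also $\mathbb E\exp(z_i^2/4)=\sqrt2$. This estimator is familiar from one-bit compressed sensing [14].

*One measurement.* Let $\bar d$ be $d/\|d\|$, or any unit vector if $d=0$, padded with zeros to a length $n'$ that is a power of two. Suppose that we have a controlled version of a unitary $U$ with $U|0\rangle=|\bar d\rangle$. One use of it prepares

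$$\big(|0\rangle|0\rangle+|1\rangle|\bar d\rangle\big)/\sqrt2.$$

Apply a Hadamard gate to every qubit and measure, reading the first qubit as a sign. Let $k_j\in\{\pm1\}^{n'}$ be the $j$th row of the Walsh–Hadamard matrix. The outcome $(\pm,j)$ has probability $(1\pm k_j^T\bar d)^2/(4n')$. The vector $\pm k_j$ therefore has mean

$$\frac1{n'}\sum_j(k_j^T\bar d)\,k_j=\bar d.$$

Its first $n$ entries satisfy Assumption 4.

Theorem 3.3 thus solves the linear program with $O(nL\log(L/\delta))$ state preparations in total. This counts preparations only. The cost of building each $U$ depends on conditioning and data access, and we make no claim about total running time.

### 3.4. Summary.

Table 3.1 collects the bounds.

| Solver output | Number of solves | Reference |
|---|---|---|
| Unbiased direction with noise level $\omega$, and a length estimate | $O((\sqrt n+\omega)L)$ | Theorem 2.5 |
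| Direction with white noise of known level $\omega_0$ | $O((\sqrt n+\omega_0)L)$ | Corollary 3.1 |
| Sign of one random inner product | $O(nL\log(L/\delta))$ | Theorem 3.3 |
| One quantum measurement | $O(nL\log(L/\delta))$ | Theorem 3.3 |

Table 3.1: Bounds under (2.1), each in the probabilistic sense of the result cited.

## 4. Lower bounds.

A method that reads the data needs no solver, so a lower bound must restrict access to the data. Algorithms 1 and 2 see $B$, $f$ and $g$ only through the solver. We compare them with all randomized methods that know $B$ and $f$ but see $g$ only in this way. Such a method may call the solver for (2.2) at any point and with any parameters.

**THEOREM 4.1.** *There are absolute constants $c_1>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $2^{-n}\le\varepsilon\le1/n$. There is a family of linear programs, differing only in $g$, with a common starting point satisfying (2.1) and with $L=\log(16n/\varepsilon)$. Suppose that a method makes at most $K$ calls and achieves $\operatorname{dist}\le\varepsilon$ with probability at least $2/3$ on each member.*

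1. *If each reply is one bit, then $K\ge c_1nL$.*
2. *For each $1\le\omega\le n/\log n$, there is a solver satisfying Assumptions 1–3, with replies $(\hat D,\Delta x,\Delta s)$, that forces $K\ge c_1\omega L$.*

*Proof.* Let $m=n-1$, $\ B=[I\ \ 0]$, $\ f=e$, $\ \hat\mu=1$ and $x_0=s_0=2e$. Let $M=\lfloor1/(5\varepsilon)\rfloor$, and draw $g$ uniformly from $\{1+j/M:0\le j<M\}^m$.

Then $\hat x=(g,1)$ and $\hat s_i=1/\hat x_i$, so (2.1) holds. Logarithms of distinct grid values differ by more than $2\varepsilon$, so a successful output determines $g$. Note also that $\log M=\Theta(L)$.

For part 1, fix the random choices of the method. It then has at most $2^K$ possible outputs. Hence $2^K\ge\frac23M^m$.

For part 2, let $\hat D$ be the least integer power of two that is at least $D$, or zero if $D=0$. Let

$$\eta=\tfrac16(\omega/n)^{1/2}\hat D\,\psi,\qquad\psi\sim N(0,I),$$

replaced by zero when $\|\psi\|_4>3n^{1/4}$. Recover $\Delta s$ from the third row. This solver satisfies Assumptions 1–3.

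Since $\omega L=O(n^2)$, we may assume that $K\le n^2$. By (3.2), the method still succeeds with probability at least $1/2$ if the replacement by zero is omitted. We bound the information about $g$ in one such untruncated reply, conditional on the past.

First we count the possible values of $\hat D$. We have $D^2=\sum_i\phi_i$, where $\phi_i=p_i^2+q_i^2$. For $i\le m$, the term $\phi_i$ is a nonnegative quadratic in $g_i$ alone, and $\phi_n$ is constant.

All grid points but one are at distance at least $1/(2M)$ from the minimizer of $\phi_i$. So all values of $\phi_i$ but one lie within a factor $(2M+1)^2$ of each other. Also $D^2$ is within a factor $n$ of its largest term. Thus $\hat D$ takes $O(n\log(nM))=O(n^2)$ values, and carries information $O(\log n)$.

Given $\hat D>0$, the rest of the reply is determined by $p+\eta$. Its law given $g$ is $N\big(p,\ \omega\hat D^2I/(36n)\big)$. Since $\|p\|\le\hat D$, the relative entropy of this law from the centred one is at most $18n/\omega$. If $\hat D=0$, the rest of the reply is zero.

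Each reply therefore carries information $O(n/\omega+\log n)=O(n/\omega)$. Fano's inequality requires a total of at least $\frac12m\log M-\log2$, and so $K\ge c_1\omega L$. $\square$

In this model, then, $\omega\approx\sqrt n$ is the largest noise level compatible with $O(\sqrt nL)$ solves. We prove no lower bound for the term $\sqrt nL$ itself.

## 5. Prior work.

### 5.1. Approaches that require small errors.

Rees [15] introduced Assumption 1 together with a tolerance proportional to $\mu^{1/2}$ in the natural norm. Monteiro and O'Neal [12] and Al-Jeiroudi and Gondzio [1] move the error into the third row and obtain polynomial bounds for long-step infeasible methods. Gondzio [8] and Mohammadisiahroudi et al. [11] retain $O(\sqrt nL)$ iterations for feasible methods, with a small relative error in the third row. Dexter et al. [6] analyse predictor-corrector methods under small energy-norm and residual errors. None of these analyses allows an error longer than the direction.

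For exact solves from an infeasible start, Roos [16] proves an $O(nL)$ bound, and Yang [20] describes an arc-search method with an $O(\sqrt nL)$ bound. Our subject is the dependence on $\omega$.

### 5.2. Approaches that use randomness.

The closest result is the stochastic central path method of Cohen, Lee and Song [5]. They replace the right-hand side of the third row by an unbiased sample with about $\sqrt n$ nonzeros, and keep the iteration count up to logarithms. So they already tolerate very large unbiased noise, but their noisy direction satisfies both feasibility rows exactly.

Lee, Song and Zhang [10] sketch the direction, while maintaining the unsketched iterate implicitly. Van den Brand et al. [4] use randomized solves with small relative error, together with corrections that keep the infeasibility small. In our setting the noise falls on the feasibility rows, and no exact direction is ever available to the method.

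Algorithm 2 builds on Permenter's method [13], which uses exact directions. From it we take multiplicative updates that preserve $x\circ s=\mu e$, and the divergence $h$. Normalized steps of geometrically decreasing length are classical in subgradient methods [7].

Quantum interior point methods in the style of Kerenidis and Prakash [9], including [11], recover each direction by tomography. Constant Euclidean accuracy needs order $n$ preparations, up to logarithms [2], which gives about $n^{3/2}L$ in all. Augustino et al. [3] avoid repeated tomography by simulating the central path directly, at a cost polynomial in $1/\varepsilon$.

## 6. Conclusion.

Unbiased errors that are spread evenly in the natural norm can be far larger than worst-case tolerances suggest. Under Assumptions 1–3, their cost is added to the iteration count. Under Assumption 4, one bit from each Newton system is enough to drive the method to any accuracy.

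Theorems 2.5 and 3.3 also hold for convex quadratic programs that satisfy (2.1). With Hessian $Q$, the residual $\zeta$ gains the term $-Qx$, and the leading block of (2.2) becomes $-Q$. The inner product in the proof of Lemma 2.3 is then nonnegative rather than zero. Hence (2.6) holds with $\ge$, which is the only direction that the proofs use.

We do not know whether Assumption 2 can be removed from Theorem 2.5, or the factor $\log L$ from Theorem 3.3.
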